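# Normative Multiagent Systems with Overlapping Generations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic norm has a state, and someone has to remember it. We study norm synthesis when there is no central authority and agents are replaced by newcomers who know nothing of the past. The agents share one observation function, and replacements are announced. Consider CTL objectives whose eventualities never wait across a *succession*, a step at which an agent leaves while a later arrival stays. These include all CTL objectives without eventualities. For any fixed number $n$ of agents, replaced in any order, we prove that synthesis for these objectives is $n$-EXPTIME-complete. An $n$-fold exponential number of normative states is sufficient and sometimes necessary. Without the restriction on eventualities, synthesis is undecidable for two agents, both for reachability under partial observation and for CTL under full observation.

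## 1 Introduction

Social norms coordinate the agents of a multiagent system by forbidding some of their actions [16]. Huang, Ruan, Chen and Su [10] showed that some objectives need *dynamic* norms, whose prohibitions depend on a normative state that changes along the run. They proved that synthesising such a norm for a CTL objective is EXPTIME-complete, and concluded that exponentially many normative states suffice. They also argued that an autonomous system must keep working while agents leave and join. For that reason they studied whether a new agent can recognise which of several given norms is in force.

There is a gap between these two problems. The synthesised norm is an automaton that has been running since the system started. If no central authority runs it, its state exists only in the memories of the agents. A newcomer does not have this state and must act at once, and in time nobody present may have seen the start of the run. This paper asks whether a norm can be synthesised that achieves the objective anyway.

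In our model each agent starts its own normative automaton on arrival. All agents present receive the same observations, which include who has just been replaced. An older agent thus knows everything that a younger one knows. Such hierarchies of knowledge are the classical source of decidability in distributed synthesis [4, 9, 12, 14, 15]. Those results assume perfect recall. Here the best-informed agent may leave, and its place is taken by an agent who never saw what it saw.

We prove two theorems, each for every fixed family of groups that may be replaced together.

The first concerns *guarded* objectives, whose eventualities do not wait across a succession. Synthesis for them is decidable however the generations overlap. It is $d$-EXPTIME-complete for an explicit parameter $d$ of the family, and $d=n$ when each of $n$ agents can be replaced on its own. The number of normative states grows in the same way. So each further agent costs one exponential, although all agents have the same sensors.

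The second shows that the guard cannot be dropped. As soon as successions are possible, synthesis is undecidable for the objective $AF\,goal$. It is also undecidable for CTL when the agents observe the whole state. The proof shows that a liveness objective can force successive generations to compute an action of a given group on a finite set.

## 2 Multiagent Systems with Turnover

Let $Agt=\{1,\dots,n\}$. An element of $Agt$ is a role whose occupant may change, and "agent $i$" means the current occupant. A *multiagent system with turnover* is a finite structure
$$M=(S,\{Act_i\}_{i\in Agt},\{L_i\}_{i\in Agt},O,I,T,\pi,new).$$
As in [10], $S$ is a set of states, $I\subseteq S$ is a nonempty set of initial states, and $L_i(s)\subseteq Act_i$ is the nonempty set of actions available to agent $i$. The relation $T\subseteq S\times\prod_i Act_i\times S$ gives each state and joint action at least one successor, and $\pi$ labels states with atomic propositions.

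The common observation function is $O:S\to\Sigma$, where $\Sigma=O(S)$. The set $new(s)\subseteq Agt$ contains the agents who are replaced on entering $s$, and $new(s)=Agt$ for $s\in I$. Both $L_i(s)$ and $new(s)$ depend only on $O(s)$, so we also write $L_i(a)$ and $new(a)$ for $a\in\Sigma$.

A *turnover pattern* is a family $\mathcal B$ of subsets of $Agt$ that contains $\emptyset$ and $Agt$. We call $M$ a *$\mathcal B$-system* if $new(s)\in\mathcal B$ for all $s$. If $C$ is a union of members of $\mathcal B$, its *height* $h(C)$ is the largest $k$ for which there is a chain
$$\emptyset=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_k=C$$
of such unions. Height is strictly monotone under inclusion. The *depth* of $\mathcal B$ is $d=h(Agt)$. It equals $n$ if $\mathcal B$ contains all singletons.

For a word $y$ over $\Sigma$, let $C(y)$ be the union of $new(a)$ over the letters $a$ of $y$, and let $h(y)=h(C(y))$. A *history* is a word whose first letter $a$ has $new(a)=Agt$. The *view* of agent $i$ at a history $x$ is the shortest suffix $y$ of $x$ with $i\in C(y)$. It is what the agent has observed since it arrived.

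**Example 1.** We adapt the producers and consumers of [10]. Two clerks run a shop, and at each step the clerk in charge serves one of two consumers. The longer-serving clerk is in charge, with ties going to clerk 1. The clerks observe only who is replaced. In the system $M_1$, at most one clerk is replaced at each step after the start. In $M_2$, both may also be replaced together.

## 3 Dynamic Normative Systems without a Central Authority

**Definition 1.** A *normative system* $N$ for $M$ gives each agent $i$ a tuple $(Q_i,\delta^i_n,\delta^i_u,q^i_0)$. Here $Q_i$ is a set of normative states, $q^i_0$ is the initial one, $\delta^i_u:Q_i\times\Sigma\to Q_i$ is the update function, and $\delta^i_n(a,q)\subsetneq L_i(a)$ is a set of forbidden actions. We call $N$ *finite* if every $Q_i$ is finite.

At a history ending in $a$, agent $i$ is in the normative state $q$ reached from $q_0^i$ by reading its view. Its *permitted* actions are those in $L_i(a)\setminus\delta_n^i(a,q)$. A newcomer therefore knows the rules, but nothing that happened before it arrived.

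**Definition 2.** The Kripke structure $K(N)$ has a state $(s,x)$, labelled by $\pi(s)$, for each $s\in S$ and each history $x$ ending in $O(s)$. Its initial states are $(s,O(s))$ for $s\in I$. It has a transition from $(s,x)$ to $(s',xO(s'))$ if $(s,\alpha,s')\in T$ for some joint action $\alpha$ whose components are all permitted at $x$.

The setting of [10] corresponds to a single agent who chooses the joint action, observes the state and is never replaced.

**Example 2.** In $M_1$, a clerk can tell from its view when it takes charge. Let clerk $i$ serve consumer $i$ at that moment and alternate afterwards. Then neither consumer is served three times in a row. In $M_2$ no normative system prevents starvation: if both clerks are replaced at every step, the same action is permitted forever.

## 4 Objective Language

The step from a history $x$ to $xa$ is a *succession* if some agent is replaced while an agent with a strictly shorter view at $x$ stays. We add an atomic proposition $succ$, which holds at $(s,x)$ if the last step of $x$ is a succession. It is false at one-letter histories.

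We write CTL in positive normal form, with its usual semantics:
$$\phi::=true\mid false\mid p\mid\neg p\mid\phi\wedge\phi\mid\phi\vee\phi\mid \mathsf QX\phi\mid \mathsf Q(\phi\,W\,\phi)\mid \mathsf Q(\phi\,U\,\phi),\qquad \mathsf Q\in\{A,E\}.$$
Here $W$ is weak until, so $AG$ and $EG$ are abbreviations for formulas with $W$.

**Definition 3.** A formula is *guarded* if each of its strong untils has the form $\mathsf Q((\neg succ\wedge\chi)\,U\,\chi')$. We omit $\chi$ when it is $true$.

The *norm synthesis problem* asks, given $M$ and $\phi$, whether some normative system $N$ makes $\phi$ true at all initial states of $K(N)$. We then say that $N$ *achieves* $\phi$.

**Example 3.** Every formula without strong until is guarded. This covers invariants and fixed deadlines, such as the property in Example 2. Suppose next that requests persist until they are served. The guarded formula
$$AG\big(\neg request\vee A(\neg succ\ U\ (served\vee succ))\big)$$
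says that every request is served on each run with finitely many successions. Finally, put
$$\psi_0=A(\neg succ\ U\ goal),\qquad \psi_{m+1}=A\big(\neg succ\ U\ (goal\vee(succ\wedge AX\psi_m))\big).$$
The guarded formula $\psi_m$ says that the goal is always reached, with at most $m$ successions before it.

The guard restricts only the objective. Runs may contain infinitely many successions.

## 5 The Complexity of Norm Synthesis for Guarded Objectives

Let $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$.

**Theorem 1.** *Fix $Agt$ and a turnover pattern $\mathcal B$ of depth $d$.*

*(a) Norm synthesis for $\mathcal B$-systems and guarded objectives is $d$-EXPTIME-complete. Hardness holds for the objective $AG\,safe$.*

*(b) If a guarded objective $\phi$ can be achieved in a $\mathcal B$-system $M$, then it can be achieved with at most $\exp_d(\mathrm{poly}(|M|+|\phi|))$ normative states per agent. There are $\mathcal B$-systems of size $\mathrm{poly}(m)$ in which $AG\,safe$ can be achieved, but only if some agent has at least $\exp_d(m)/\mathrm{poly}(m)$ normative states.*

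**Proof.** We begin with the upper bounds: **$d$-EXPTIME Membership.**

We sort the views into $d$ levels, express synthesis as a problem of labelling these levels, and eliminate the levels from the top down. The main difficulty is that a view can move up to a higher level when an older agent leaves.

For a history $x$ and $0\le k\le d$, let $v_k(x)$ be the shortest suffix of $x$ of height at least $k$, and let $C_k(x)=C(v_k(x))$. Thus $v_0(x)$ is empty, and $v_k(x)$ determines $v_j(x)$ for all $j\le k$.

For a step from $x$ to $xa$ and $k\geq 1$, write $v_k(xa)=ya$. The *origin* of level $k$ in this step is $\min(k,h(y))$. Level $k$ is *kept* if its origin is $k$, *fresh* if its origin is $0$, and *promoted* otherwise.

**Lemma 1.**

*(i) The view of agent $i$ at $x$ is $v_j(x)$ for the least $j$ with $i\in C_j(x)$. This $j$ depends only on the view.*

*(ii) If level $k$ has origin $j$, then $v_k(xa)=v_j(x)a$. The origin can be computed from $a$ and $C_0(x),\dots,C_{k-1}(x)$ as follows. Take the least $j'<k$ with $h(C_{j'}(x)\cup new(a))\ge k$. Then $j=\min(k,h(C_{j'}(x)))$. If there is no such $j'$, then $j=k$.*

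*(iii) A step is a succession if and only if some level is promoted.*

*Proof.* (i) Let $y$ be the view, and let $y'$ be $y$ without its first letter. Since $i\in C(y)\setminus C(y')$, we have $h(y')<h(y)$. For $j=h(y')+1$ it follows that $v_j(x)=y$, while $v_{j-1}(x)$ is a suffix of $y'$.

(ii) Write $v_k(xa)=ya$. Since $h(v_k(x)a)\ge k$, the word $y$ is a suffix of $v_k(x)$. If $h(y)\ge k$, then $y=v_k(x)$. If $j=h(y)<k$, then $v_j(x)$ is a suffix of $y$ of the same height, so $C(v_j(x))=C(y)$. Minimality of $ya$ gives $y=v_j(x)$. Hence $y$ is the shortest of $v_0(x),\dots,v_k(x)$ whose extension by $a$ has height at least $k$. This gives the rule.

(iii) Suppose that $v_k(xa)=ya$ with $0<h(y)<k$. By minimality, some agent is replaced at the first letter of $ya$ and at no later letter. This agent has view $y$ at $x$ and stays. Since $h(ya)>h(y)$, some agent lies in $new(a)\setminus C(y)$. That agent has a longer view and is replaced.

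Conversely, suppose that an agent with view $y$ stays while one with a longer view is replaced. Put $k=h(ya)$. Then $0<h(y)<k$. Every proper suffix of $ya$ omits the arrival of the staying agent, so $v_k(xa)=ya$, and level $k$ is promoted. ∎

We use three consequences repeatedly. The word $v_k(xa)$ is determined by $v_k(x)$ and $a$. It determines the origin $j$ of level $k$ and the word $v_j(x)$. A one-letter history $a$ has $v_k(a)=v_k(aa)$ for all $k$.

*Labelling problems.* Let $0\le k\le d$ and $\Lambda=\Lambda_0\times\dots\times\Lambda_k$, where the $\Lambda_j$ are finite sets of labels. Each label in $\Lambda_j$ has a field $C_j$ holding a union of members of $\mathcal B$, with $C_0=\emptyset$. For $\ell\in\Lambda$ and $a\in\Sigma$, origins are computed from these fields by the rule of Lemma 1(ii).

A *move* is a triple $(\ell,a,\ell')$ in which $C'_j=C_{o(j)}\cup new(a)$ for $1\le j\le k$, where $o(j)$ is the origin of level $j$. Primes always refer to fields of $\ell'$.

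A *$k$-problem* consists of $\Lambda$, a set $R$ of moves, a finite set $P$ of *tokens*, and a relation $\Theta(\ell,a,\ell')\subseteq P\times P$ for each move in $R$. This relation must be empty if the move promotes one of the levels $1,\dots,k$. A *solution* is a map $\lambda=(\lambda_0,\dots,\lambda_k)$ from histories to $\Lambda$ such that:

- **(S1)** $\lambda_j(x)$ depends only on $v_j(x)$.
- **(S2)** $(\lambda(x),a,\lambda(xa))\in R$ for all $x$ and $a$.
- **(S3)** There is no infinite thread. A *thread* is a sequence $(x_0,p_0),(x_1,p_1),\dots$ with $x_{t+1}=x_ta_t$ and $(p_t,p_{t+1})\in\Theta(\lambda(x_t),a_t,\lambda(x_{t+1}))$.

Under (S1) and (S2), the fields $C_j$ hold the true sets $C_j(x)$. For a one-letter history this follows from $\lambda(a)=\lambda(aa)$, and for longer ones by induction.

The *size* of a problem is $|\Sigma|+|P|+\log|\Lambda|$. A problem of size $\sigma$ can be written out in space $2^{O(\sigma)}$.

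**Lemma 2.** *From $M$ and a guarded $\phi$ one can construct a $d$-problem of polynomial size that is solvable if and only if $\phi$ can be achieved.*

*Proof.* Let $P=S\times sub(\phi)$, where $sub(\phi)$ is the set of subformulas. Each label at a level $j\ge1$ contains a set $D_{j,i}\subseteq Act_i$ for each agent $i$. A tuple $\ell$ permits agent $i$ the actions in $D_{j,i}$, for the least $j$ with $i\in C_j$. Tuples with no such $j$ are excluded from $R$. Let $Next_\ell(s)$ be the set of successors of $s$ under permitted joint actions.

A label at level $d$ also contains a letter $b$, a truth value for $succ$, a set $H\subseteq P$ of obligations, and a function $w:P\to S$. A move $(\ell,a,\ell')$ belongs to $R$ if the following hold.

1. We have $b'=a$, and $succ$ is true in $\ell'$ exactly if some level is promoted. The set that $\ell'$ permits agent $i$ is a nonempty subset of $L_i(a)$. Also $(s,\phi)\in H'$ for every $s\in I$ with $O(s)=a$.
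2. Let $(s,\psi)\in H$. Then $O(s)=b$. If $\psi$ is a literal or a constant, it is true at $s$, with $succ$ read from $\ell$. If $\psi$ is a conjunction, both conjuncts are paired with $s$ in $H$. If $\psi$ is a disjunction or a weak or strong until, at least one of its two arguments is paired with $s$ in $H$.
3. Call $(s,\psi)\in H$ *open* if $\psi=\mathsf QX\chi$, or if $\psi$ is an until whose right argument is not paired with $s$ in $H$. Put $\psi^+=\chi$ in the first case and $\psi^+=\psi$ in the second. If the quantifier of $\psi$ is $A$, the *targets* of the pair are all states in $Next_\ell(s)$. If it is $E$, the only target is $w(s,\psi)$, which must lie in $Next_\ell(s)$. Every target $s'$ with $O(s')=a$ satisfies $(s',\psi^+)\in H'$.

If no level is promoted, $\Theta$ links $(s,\psi)$ to $(s',\psi)$ whenever $\psi$ is a strong until, $(s,\psi)$ is open, and $s'$ is one of its targets with $O(s')=a$.

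Take a solution. By Lemma 1(i), the actions it permits an agent depend only on that agent's view. It therefore defines a normative system $N$, with views as normative states. Induction on $\psi$ shows that if $(s,\psi)$ is an obligation at $x$, then $\psi$ holds at $(s,x)$. All cases except strong until follow directly from conditions 2 and 3. If a strong until failed, there would be an infinite path of targets along which it stays open. By the guard, $succ$ is false all along this path. No level is then promoted, so the path gives an infinite thread, contrary to (S3). By condition 1, $N$ achieves $\phi$.

Conversely, let $N$ achieve $\phi$. Store the permitted actions of each agent at the level given by Lemma 1(i), and leave the other sets $D_{j,i}$ empty. By Lemma 1, the unfolding of $K(N)$ from $(s,x)$ depends only on $s$ and $v_d(x)$. Let $H$ consist of all pairs $(s,\psi)$ with $\psi$ true at $(s,x)$. Let $w$ choose witnessing successors, as a function of $v_d(x)$, using a shortest witnessing path for an existential strong until. Then (S1) and (S2) hold. An infinite thread would either refute a true universal until or decrease the length of a shortest witness forever. ∎

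A *simple $k$-problem* has a set $F\subseteq\Lambda_k$ in place of $P$ and $\Theta$. Every move in $R$ that promotes a level must have $\ell'_k\in F$. Condition (S3) is replaced by the requirement that $\lambda_k$ lies in $F$ infinitely often along every infinite extension of a history.

**Lemma 3.** *Let $k\ge1$. By adding fields at level $k$, a $k$-problem of size $\sigma$ can be turned into a simple $k$-problem of size $\mathrm{poly}(\sigma)$. The solutions of the old problem are exactly the projections of the solutions of the new one.*

*Proof.* We combine a ranking with the breakpoint construction of Miyano and Hayashi [13]. Add a function $r:P\to\{0,\dots,|\Sigma||P|\}$ and a set $Y\subseteq P$. Require the following of each move.

- If $(p,p')\in\Theta$, then $r'(p')\le r(p)$, with strict inequality if level $k$ is fresh.
- If level $k$ is not kept, then $Y'=\emptyset$. If it is kept, then $Y'$ is the $\Theta$-image of $Y$ when $Y\neq\emptyset$, and the $\Theta$-image of $P$ when $Y=\emptyset$.

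Let $F$ consist of the labels with $Y=\emptyset$. A move that promotes a level has $\Theta=\emptyset$, so it leads into $F$.

Suppose that a solution of the new problem had an infinite thread. This thread has no promotions, and because of $r$, level $k$ is fresh only finitely often along it. From some point on, level $k$ is therefore always kept. After the next visit to $F$, the token of the thread lies in $Y$ forever, a contradiction.

Conversely, take a solution of the old problem. At $x$, let $r(p)$ be the largest number of steps with level $k$ fresh on a finite thread from $(x,p)$. This depends only on $v_k(x)$. It is at most $|\Sigma||P|$. Indeed, after a fresh step $v_k$ is a single letter, so if two such steps of a thread ended with the same letter and token, the segment between them could be repeated forever.

Define $Y$ by its update rule, starting from $\emptyset$ at one-letter histories. By induction $Y$ depends only on $v_k$, because $v_k(xa)$ shows whether level $k$ was kept and, if so, determines $v_k(x)$. If $Y$ stayed nonempty forever along an infinite word, König's lemma would give an infinite thread. ∎

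The next lemma removes the top level. Each lower level declares in advance which label it will carry if it moves to the top. Level $k-1$ also records the set of top labels that are compatible with its view.

**Lemma 4.** *Let $k\ge1$. A simple $k$-problem of size $\sigma$ can be turned into a $(k-1)$-problem of size $2^{O(\sigma)}$ that is solvable if and only if the original is.*

*Proof.* At each level $j<k$, add a table $e_j:\Sigma\to\Lambda_k$. At level $k-1$, also add a nonempty set $Z\subseteq\Lambda_k$ and a table $c:\Lambda_k\times\Sigma\to\Lambda_k$.

Let $\mu$ be a tuple of new labels for the levels $0,\dots,k-1$, and let $\ell$ be its old part. By Lemma 1(ii), $\mu$ and a letter $a$ determine the origin $j$ of level $k$. For $z\in\Lambda_k$, put
$$next(\mu,z,a)=\begin{cases}c(z,a)&\text{if }j=k,\\ e_j(a)&\text{if }j<k.\end{cases}\tag{1}$$
Allow $(\mu,a,\mu')$ if, for every $z\in Z$, the label $z'=next(\mu,z,a)$ satisfies
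$$z'\in Z'\quad\text{and}\quad((\ell,z),a,(\ell',z'))\in R.\tag{2}$$
The tokens are the elements of $\Lambda_k$, and $\Theta$ links each $z\in Z$ to its $z'$ when $z'\notin F$. Since the given problem is simple, $\Theta$ is empty when a level is promoted. So this is a $(k-1)$-problem, and it has the stated size.

Let $\mu(\cdot)$ be a solution. Keep its old parts at the levels below $k$. For a one-letter history put $\lambda_k(a)=e_0(a)$, noting that $e_0$ is constant by (S1). For longer histories put
$$\lambda_k(xa)=next(\mu(x),\lambda_k(x),a).$$
The word $v_k(xa)$ determines the origin $j$ and the word $v_j(x)$. If $j<k$, it therefore determines $e_j(a)$. If $j=k$, it determines $c$ and, by induction, $\lambda_k(x)$. Hence (S1) holds.

Next, $\lambda_k(x)$ always lies in the set $Z$ of $\mu(x)$. For a one-letter history $a$, apply (2) to the step from $a$ to $aa$, using $Z\ne\emptyset$. For longer histories, use (2) and induction. Now (2) gives (S2). If $\lambda_k$ eventually avoided $F$ along an infinite word, its values would form an infinite thread. So we have solved the simple problem.

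Conversely, let $\lambda$ solve the simple problem. At a history $x$, put $e_j(a)=\lambda_k(x')$ if $v_j(x)a=v_k(x')$ for some history $x'$, and use a fixed default otherwise. For each value $u$ of $v_{k-1}$, put
$$Z_u=\{\lambda_k(x'):v_{k-1}(x')=u\}.$$
Let $t(x)$ be the largest number of consecutive steps from $x$ that can all end outside $F$. It is finite by König's lemma. For $z\in Z_u$, choose a history $x_{u,z}$ that minimises $t$ among those with $v_{k-1}=u$ and $\lambda_k=z$. At histories with $v_{k-1}=u$, use $Z=Z_u$ and $c(z,a)=\lambda_k(x_{u,z}a)$, with default values for $z\notin Z_u$. These choices satisfy (S1).

Consider a step from $x$ to $xa$. Put $u=v_{k-1}(x)$ and $u'=v_{k-1}(xa)$, take $z\in Z_u$, and let $\tilde x=x_{u,z}$. The step from $\tilde x$ to $\tilde xa$ has the same lower labels before and after, and the same origin for level $k$. In both cases of (1) we get $z'=\lambda_k(\tilde xa)$, which proves (2). If $z'\notin F$, then
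$$t(x_{u',z'})\le t(\tilde xa)<t(x_{u,z}).$$
So there is no infinite thread. ∎

*The algorithm.* Apply Lemma 2, and then Lemmas 3 and 4 alternately, until a simple 1-problem is reached. Its size is $\sigma=\exp_{d-1}(\mathrm{poly}(|M|+|\phi|))$. By Lemma 4, it is solvable exactly if there are suitable constants $\ell_0,e_0,Z,c$.

Enumerate the $2^{\mathrm{poly}(\sigma)}$ pairs $(\ell_0,e_0)$, and for each consider the following game on $\Lambda_1$. At $z$, the opponent chooses a letter $a$. The player must answer with some $z'$ such that $((\ell_0,z),a,(\ell_0,z'))\in R$, and with $z'=e_0(a)$ if level 1 is fresh. The player wins by visiting $F$ infinitely often. Büchi games have positional winning strategies and are solvable in polynomial time [8]. Thus $Z$ and $c$ exist exactly if the winning region is nonempty. The total time, including the construction of all tables, is $\exp_d(\mathrm{poly}(|M|+|\phi|))$.

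*The finite norm.* Undo the eliminations, starting from the constant $z_0=(\ell_0,e_0,Z,c)$. Let $z_k(x)$ be the top label constructed for the simple $k$-problem. It retains all fields that were added at level $k$.

An agent with view $y$ stores $(z_0,\dots,z_{h(y)})$, starting from $(z_0)$ before it reads its first letter. Suppose it reads $a$, and let $1\le k\le h(ya)$. Then $v_k(xa)$ is a suffix of $ya$, so the origin of level $k$ is at most $h(y)$. Since $C_{h(y)}(x)=C(y)$, both $h(ya)$ and this origin can be computed from the stored fields. The agent can thus compute its new tuple by (1). The tuple also contains its permitted actions. There are at most $\exp_d(\mathrm{poly}(|M|+|\phi|))$ such tuples, which proves the upper bound in (b).

We turn to the lower bounds: **$d$-EXPTIME Hardness.**

By [7], $d$-EXPTIME is the class of languages accepted by alternating Turing machines in space $\exp_{d-1}(\mathrm{poly})$. Fix such a machine, all of whose branches halt. Given an input, take a polynomially bounded $m$, larger than the input length, such that $\exp_{d-1}(m)$ tape cells suffice. We use nested addresses in the style of Stockmeyer [18] and secret checks in the style of Peterson and Reif [14]. In our construction, an agent's secret is something that was said in public before the younger agents arrived.

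*Phases.* Take a chain $\emptyset=U_0\subsetneq\dots\subsetneq U_d=Agt$ of unions of members of $\mathcal B$. For $1\le k\le d$, choose an agent in $U_{d-k+1}\setminus U_{d-k}$ and rename it $k$. Choose $B_k\in\mathcal B$ with $k\in B_k\subseteq U_{d-k+1}$, taking $B_1=Agt$. A run has phases $1,\dots,d$. The group $B_k$ is replaced at the start of phase $k$, and there is no other turnover. From phase $k$ on, the view of agent $k$ therefore begins at the start of phase $k$.

*Lists.* Let $V_0=\{1,\dots,m\}$ and $V_k=\{0,1\}^{V_{k-1}}$, so that $|V_k|=\exp_k(m)$. A *0-list* is an element of $V_0$. It is proper and denotes itself. For $k\geq1$, a *$k$-list* is a bracketed sequence of entries. An entry is a $(k-1)$-list, called its address, followed by a symbol. Symbols are bits if $k<d$ and tape cell contents if $k=d$. The list is *proper* if its addresses are proper and denote each element of $V_{k-1}$ exactly once. For $k<d$, it then denotes an element of $V_k$.

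*The public part.* A state has a public part, which is the observation, and a hidden part. The public part has a fixed value at the start of each phase. It shows the last symbol written and enforces the syntax of lists. In phase $k$, its evolution depends only on its current value, on what agent $k$ writes, and on choices of the environment. The writer cannot idle.

In a phase $k<d$, agent $k$ writes one $k$-list, except that after each of its addresses the environment supplies two bits. If the list is proper, this defines two *secrets* $\xi^1_k,\xi^2_k\in V_k$. The secrets $\xi_0^1,\xi_0^2\in V_0$ are chosen arbitrarily in the hidden part of the initial state.

In phase $d$, agent $d$ writes a sequence of $d$-lists. The symbols of each, in the order written, must have the format of a configuration with marked end cells. The first must be an initial configuration for the input. Between two lists, an applicable transition is announced, by agent $d$ at existential configurations and by the environment at universal ones. The simulation stops at a halting configuration.

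*The hidden part.* The following checks run independently on two tracks, one for the secrets $\xi^1_k$ and one for the secrets $\xi^2_k$. We drop the superscript. For $k<d$, every $k$-list completed after phase $k$ receives a verdict, yes or no, on whether it denotes $\xi_k$. For $k=0$ the system computes the verdict. For $k\ge1$ agent $k$ gives it by an unobserved action. Agent $k$ may also *point*, unobserved, at an entry of the list as soon as that entry is complete.

- **(V1)** For $1\le k\le d$, every $k$-list has exactly one address with verdict yes. A second yes is an immediate violation. The entry with this address is *selected*. For the $k$-list of a phase $k<d$, the system stores the selected bit of this track as $\beta_k$.
- **(V2)** If agent $k$ says yes to a $k$-list, the selected bit of the list equals $\beta_k$.
- **(V3)** If agent $k$ says no, it has pointed at exactly one entry of the list. If that entry is the selected one, its bit differs from $\beta_k$.

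Two further checks concern consecutive $d$-lists.

- **(T1)** If the entry selected on track 2 immediately follows the entry selected on track 1 in the first list, it also does so in the second.
- **(T2)** The symbol selected on track 1 in the second list is the one dictated by the announced transition and by the selected symbol and its neighbours in the first list.

A violation, or a rejecting configuration, makes $safe$ false without affecting the public part. For fixed $d$ the system has size polynomial in $m$.

Suppose that the machine accepts. Let all agents write proper lists, with addresses in a fixed order. Each agent $k<d$ remembers its two secrets and gives true verdicts. On each track it points at the first entry, if any, that differs from the secret. Agent $d$ follows an accepting strategy. Then $\beta_k=\xi_k(\xi_{k-1})$, and all checks succeed.

Conversely, suppose that $AG\,safe$ is achieved. Forbidding more actions preserves this objective, so we may assume that exactly one action is permitted for each observation and normative state. We show by induction on $k\le d$ that

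> every $k$-list that is begun is completed and proper, and for $k<d$ every verdict on a $k$-list is true.

This is clear for $k=0$. Let $k\geq1$, and fix a run. For any prescribed values of the secrets at level $k-1$, there is a run with those secrets and with the same observations from phase $k$ on. For $k=1$, change the initial state. For $k>1$, the list of phase $k-1$ is proper on every run, so the environment can answer each address with the prescribed bits. In both cases the environment then repeats its choices from phase $k$ on. The writers behave as before, because their views begin no earlier than phase $k$. Agent $k$ also gives the same verdicts and points at the same entries.

Consider a $k$-list of the fixed run. By induction, its addresses are completed, proper and judged truthfully in all these runs. As $\xi_{k-1}$ varies, (V1) shows that no value is denoted twice. So the list ends, and (V1) then shows that every value is denoted. Hence the list is proper.

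Now let $k<d$. In all these runs $\xi_k$ is the same, and $\beta_k=\xi_k(\xi_{k-1})$. If a list denoting $\eta$ receives yes, then (V2) gives $\eta(\xi_{k-1})=\xi_k(\xi_{k-1})$ for every choice of $\xi_{k-1}$, so $\eta=\xi_k$. If it receives no, choose $\xi_{k-1}$ to be the address of the entry pointed at. Then (V3) gives $\eta\ne\xi_k$. This completes the induction.

The same variation of secrets applies to phase $d$. By (T1), all $d$-lists order their addresses in the same way. By (T2), they form a computation on $\exp_{d-1}(m)$ cells. No choice of universal transitions leads to rejection, so the machine accepts. This proves hardness.

For the lower bound in (b), use a deterministic machine that counts in binary through all contents of its tape and then accepts. Phase $d$ takes at least $\exp_d(m)$ steps to reach acceptance. During these steps, the public part and the normative state of agent $d$ together determine their own next values, so this pair never repeats. Hence $|Q_d|\ge\exp_d(m)/|\Sigma|$. ∎

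## 6 The Undecidability of Norm Synthesis for Unguarded Objectives

Lemma 3 lets an eventuality pass a fresh step because the view then shrinks to one of finitely many letters. After a promotion the view can be arbitrarily long. This difference is enough for undecidability.

**Theorem 2.** *Suppose that $\mathcal B$ has two members neither of which contains the other. Then norm synthesis for $\mathcal B$-systems is undecidable in each of the following cases, whether or not normative systems are required to be finite.*

*(a) The objective is $AF\,goal$, and the agents observe only the turnover, that is, $O(s)=new(s)$.*

*(b) The objective is a CTL formula, and the agents observe the whole state.*

**Proof.** We use a theorem of Slobodskoi [17], in the form given in [6, Theorem 2.1]: there is a finitely presented group for which it is undecidable whether a given word has a nontrivial image in some finite quotient.

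Present this group by a finite set $\Delta$ of generators, closed under formal inverses, and finitely many nonempty relators, including $gg^{-1}$ for every $g\in\Delta$. A nonempty word $z$ has a nontrivial image in a finite quotient exactly if

> $(*)$ there are a finite set $\Omega$ and maps $i\mapsto i\cdot g$ on $\Omega$, for $g\in\Delta$, under which every relator acts as the identity and $z$ does not.

For each $z$ we build an instance such that $(*)$ gives a finite normative system achieving the objective, and any normative system achieving it gives $(*)$. Take $B_1,B_2\in\mathcal B$ with agents $1\in B_1\setminus B_2$ and $2\in B_2\setminus B_1$. Every other agent has a single action.

**Reachability.** After the initial state, a run alternates between 1-blocks and 2-blocks, beginning with a 1-block. An *$e$-block of length $j$* is observed as $B_e\emptyset^j$ and has positions $0,\dots,j$. At each position, agent 1 may signal *stop*, and agent 2 may signal any set of generators. The signals are not observed.

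A 2-block ends exactly at its first stop. A 1-block ends at a position chosen by the environment, but no later than its first stop. The *$g$-mark* of a 1-block is the first position at which $g$ or stop is signalled. When the block ends, finitely many bits tell the system whether the length is less than the $g$-mark (which has then not yet occurred), equal to it, or greater.

For ${\bowtie}\in\{<,=,>\}$, a *round* $(g,\bowtie)$ is a 2-block followed by a 1-block. If the length of this 1-block does not stand in relation $\bowtie$ to its $g$-mark, the system enters an absorbing goal state. After the first 1-block, the environment secretly chooses one of the following tests.

- For a relator $g_1\cdots g_t$ and ${\bowtie}\in\{<,>\}$, repeat the rounds $(g_1,=),\dots,(g_{t-1},=),(g_t,\bowtie)$ forever.
- If the first block had length $0$, run the rounds $(g,=)$ for the successive letters $g$ of $z$. Then enter the goal state if the last block has positive length, and an absorbing non-goal state otherwise.

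Assume $(*)$, with $\Omega=\{0,\dots,m\}$ and $0\cdot z\neq0$. Agent 1 signals stop at position $m$ of a 1-block. If that block had length $i$, it stops the next 2-block at position $i$. After a 2-block of length $i$, agent 2 signals each $g$ at position $i\cdot g$. This is a finite normative system, and every block is finite.

In a relator test, each pass through the rounds that avoids the goal changes the length of the 1-block from some $i$ to some $i'\bowtie i$. This can happen at most $m$ times. The test for $z$ also reaches the goal. So $AF\,goal$ is achieved.

Conversely, suppose that $AF\,goal$ is achieved. As before, we may assume that each view permits exactly one action. In a 1-block, agent 1 has view $B_1\emptyset^j$. It first signals stop at some position $m$, since otherwise the first block could last forever. Put $\Omega=\{0,\dots,m\}$.

In a 2-block that follows a 1-block of length $i\in\Omega$, agent 1 has view $B_1\emptyset^iB_2\emptyset^j$. So this 2-block has a length $p(i)$ that depends only on $i$, and it is finite because the goal must be reached. In the next 1-block, agent 2 has view $B_2\emptyset^{p(i)}B_1\emptyset^j$. So the position at which the $g$-mark occurs, if the block lasts long enough, is an element of $\Omega$ that depends only on $i$ and $g$. Call it $i\cdot g$.

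Suppose that $i\cdot r\ne i$ for a relator $r$, and choose ${\bowtie}\in\{<,>\}$ with $i\bowtie i\cdot r$. The environment starts with a block of length $i$ and chooses the test for $r$ and $\bowtie$. It ends the 1-block of each round at its mark, except in the last round of each pass, where it ends it at position $i$. This run avoids the goal forever, a contradiction. So all relators act as the identity. The test for $z$ gives $0\cdot z\ne0$, and $(*)$ holds.

**Full observation.** Now the position in a relator cannot be hidden from the agents. We first restate $(*)$ so that it need not be.

Build a graph with a base vertex $o$. For each pair $g,g^{-1}$, attach a 4-cycle at $o$, to be traversed in opposite directions for $g$ and $g^{-1}$. Every word then describes a closed walk at $o$. For each relator, with closed walk $w_0\cdots w_{L-1}$, add a new cycle $c_0\cdots c_{L-1}$ and the edges $c_tw_t$. Indices are taken modulo $L$. The resulting graph is bipartite, with sides 1 and 2.

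The *cells* are the following closed walks: the new cycles, the squares $c_tc_{t+1}w_{t+1}w_t$, and every edge traversed forth and back, from either end. The vertices of a cell are distinct. A *representation* assigns a finite set $\Omega_c$ to each vertex and a map $f_{bc}:\Omega_b\to\Omega_c$ to each oriented edge, so that the composition around every cell is the identity.

Condition $(*)$ holds exactly if the walk of $z$ moves a point in some representation. Indeed, in a representation opposite edges carry inverse bijections. The squares make the walk of each relator conjugate to its new cycle, so it acts as the identity. Conversely, given $(*)$, put $\Omega$ at every vertex. Put the action of $g$ on one edge of its 4-cycle, and the identity on the other three and on all edges $c_tw_t$. Copy the map of $w_tw_{t+1}$ to $c_tc_{t+1}$, and use inverse maps on reversed edges.

For each vertex $c$ on side $e$, the system has states $c^+,c,c^-$, with $new(c^+)=B_e$. The following transitions are possible under every joint action:

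- from the initial state to every $c^+$;
- from $c^+$ to $c$, and from $c$ to $c$ and to $c^-$;
- from $c^-$ to $b^+$, for every neighbour $b$ of $c$.

From $c^-$, each joint action $\alpha$ can also lead to an absorbing state $s_\alpha$. After the start, nobody is replaced except at the states $c^+$. Every state is observed and serves as an atomic proposition. A *$c$-block of length $j\ge1$* is $c^+c^jc^-$. If $c$ is on side $e$, then in this block agent $e$ is the *junior* and agent $3-e$ is the *senior*.

Both agents have the actions $idle$, $in$, $red$ and $(b,\bowtie)$, for vertices $b$ and ${\bowtie}\in\{<,=,>\}$. At $c^-$, the statement that an action is permitted to an agent is expressed by $EX\bigvee s_\alpha$, with $\alpha$ ranging over the joint actions in which that agent takes it. Write $in$ and $red$ for these statements about the junior, and $[b,\bowtie]$ for the statement about the senior. The truth of $in$ and $red$ depends only on the current block. The truth of $[b,\bowtie]$ depends only on the current and previous blocks. Let $\Omega_c$ be the set of lengths of $c$-blocks at whose end $in$ holds.

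We use the abbreviations
$$exit_c\,\theta=EX(c^-\wedge in\wedge\theta),\qquad some_c\,\theta=E\big(c\ U\ (c\wedge exit_c\,\theta)\big),\qquad enter_c\,\theta=EX(c^+\wedge EX\theta).$$
The objective is the conjunction of the following formulas.

1. For every oriented edge $bc$, the formula $AG\big(b^-\wedge in\to enter_c(\theta_1\wedge\theta_2\wedge\theta_3)\big)$, where
$$\begin{aligned}\theta_1&=some_c[b,=],\\ \theta_2&=\neg E\big(c\ U\ (c\wedge exit_c[b,=]\wedge EX\,some_c[b,=])\big),\\ \theta_3&=\neg some_c\,\neg([b,<]\vee[b,=]\vee[b,>]).\end{aligned}$$
It says that after a $b$-block of length $i\in\Omega_b$, exactly one length in $\Omega_c$ satisfies $[b,=]$, and every length in $\Omega_c$ satisfies some $[b,\bowtie]$. Call this unique length $f_{bc}(i)$.

2. For every cell $c_0\cdots c_{L-1}$ and ${\bowtie_0}\in\{<,>\}$, the formula $AG\,\neg EG\,\theta$, where
$$\theta=\bigvee_t\Big(c_t^+\ \vee\ some_{c_t}true\ \vee\ (c_t^-\wedge in\wedge[c_{t-1},\bowtie_t])\Big)$$
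and $\bowtie_t$ is $=$ for $t\neq0$.

3. The formula $\zeta_0$, where $u_0,\dots,u_L$ is the walk of $z$ and
$$\begin{aligned}\zeta_0&=enter_o\,some_o(red\wedge\zeta_1),\\ \zeta_t&=enter_{u_t}some_{u_t}([u_{t-1},=]\wedge\zeta_{t+1})\qquad(1\le t\le L),\\ \zeta_{L+1}&=\neg red.\end{aligned}$$

Assume $(*)$, and take a representation on $\{1,\dots,m\}$ in which $z$ moves the point $1$. Always permit $idle$. Permit $in$ at lengths up to $m$, and $red$ at length $1$. Permit $(b,\bowtie)$ at the end of a $c$-block of length $j$ exactly if the previous block was a $b$-block of some length $i\le m$ with $j\bowtie f_{bc}(i)$. This normative system is finite and satisfies formulas 1 and 3. A path on which $\theta$ always holds cannot stay in one block forever, and it must follow the cell in order. The lengths of its $c_0$-blocks would be strictly monotone in $\{1,\dots,m\}$, which is impossible. So formula 2 holds too.

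Conversely, suppose that the objective is achieved. Every vertex $c$ lies on a cell. If $\Omega_c$ were infinite, $\theta$ would hold all along $c^+c^\omega$. So all the sets $\Omega_c$ are finite.

Suppose that the composition around a cell moves $i_0\in\Omega_{c_0}$, and let $i_1,\dots,i_{L-1}$ be its successive images. Consider the path that goes round the cell forever, with block lengths $i_0,\dots,i_{L-1}$. At the end of each $c_0$-block after the first, $[c_{L-1},=]$ fails. So $[c_{L-1},<]$ holds at all these ends, or $[c_{L-1},>]$ does. From its second lap on, the path satisfies the corresponding $\theta$, contrary to formula 2. Hence the maps $f_{bc}$ form a representation. By formula 3, the walk of $z$ takes a point satisfying $red$ to one that does not. So $(*)$ holds. ∎

A given finite normative system can be verified by CTL model checking. Under the hypothesis of Theorem 2, no computable function therefore bounds the number of normative states needed to achieve $AF\,goal$.

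That hypothesis cannot be weakened. If $\mathcal B$ is a chain under inclusion, no step is a succession: the group with which the younger agent arrived would be incomparable with the group in which the older agent leaves. Guards can then be inserted without changing the meaning of a formula, and Theorem 1 applies to all of CTL.

## 7 Related Work

**Synthesis of norms.** Static social laws are studied by Shoham and Tennenholtz [16]. Dynamic norms are synthesised for CTL objectives in [10] and for strategic objectives in [2]. In these works a single norm follows the whole run. The recognition problems of [10] take the candidate norms as given and ask whether a newcomer can eventually identify the active one. Our problem constructs the norm and requires the objective to hold while newcomers are still uninformed.

**Hierarchical information.** With perfect recall, games and architectures with hierarchical information are decidable, at nonelementary cost [9, 12, 14, 15]. The closest earlier result that we know is due to Berwanger, Mathew and van den Bogaard [4]. They prove decidability for all ω-regular objectives when the hierarchy may change along the play, again with perfect recall.

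We borrow from this literature the elimination of the best-informed player, and our levels resemble the information ranks of [4]. The treatment of promoted views in Lemma 4 is what allows the best-informed player to lose its memory. Theorem 2(a) shows that without perfect recall, a changing hierarchy no longer makes even reachability decidable.

**Restricted memory.** Modular strategies for recursive games [3] restart their memory at each call of a module. They do not involve agents acting simultaneously on overlapping views. Bounded recall strategies [1] see a suffix of fixed length, whereas our views have unbounded length and the run decides where they begin.

**Open systems and generations.** The verification of given protocols in systems that agents join and leave is studied in [11]. Overlapping generations with limited knowledge of the past are a standard model in economics, where the question is which behaviour can be sustained in equilibrium [5].

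## 8 Conclusions

We have studied the synthesis of dynamic norms that are held only in the memories of replaceable agents, assuming common observations and announced replacements. For guarded objectives the problem is decidable under every turnover pattern. The depth of the pattern determines both the complexity and the worst-case number of normative states. For unrestricted CTL the problem is undecidable under every pattern that allows a succession.

Two questions remain open. Both undecidability proofs use universal eventualities, so unguarded objectives of the form $AG(request\to EF\,served)$ may still be decidable. Also, the lower bounds of Theorem 1 use a hidden part of the state, and we have not determined the exact complexity of guarded synthesis under full observation.
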